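# NONPARAMETRIC HYPOTHESIS TESTING: THE EXACT PRICE OF SPLITTING THE DATA

Claude

*Autonomous unpublished manuscript*

Running title: The price of splitting in signal detection.

**Abstract.** We consider the detection of a signal in Gaussian white noise by tests which split the observation into two independent parts, choose a statistic from the first part and evaluate it on the second. Lepski and Spokoiny used this scheme against inhomogeneous alternatives, and regarded the resulting factor $\sqrt2$ in the noise level as the cost of adaptation. We show that this factor is the exact worst-case cost of the scheme. Let $\alpha\le1/2$. Given any level-$\alpha$ test at noise level $\sqrt2\,\varepsilon$, there is a split test at noise level $\varepsilon$ which is at least as powerful at every signal. Its second stage is a one-sided $z$-test of a single linear functional. The statement is non-asymptotic and assumes nothing about the signal. The factor $\sqrt2$ cannot be reduced uniformly over sets of alternatives, even if the split is uneven and the second stage is any polynomial test of fixed degree and conditional level $\alpha$. The main step of the proof is a decomposition of the Gaussian measure into needles.

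*Mathematics Subject Classification.* 62G10; Secondary 62C07, 60E15.

*Key words and phrases.* data splitting, localization, minimax hypothesis testing, power function, signal detection.

## 1. Introduction

The question studied here comes from a construction of Lepski and Spokoiny (1999). They test the hypothesis $f\equiv0$ in the model
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t)$$
against signals whose smoothness is measured in $L_p$ with $p<2$. Such a signal may consist of peaks at unknown places, and their test adapts to these places. By adding and subtracting an artificial noise they produce two independent observations, each with noise level $\sqrt2\,\varepsilon$. One of them selects a variable bandwidth, and the other supplies a quadratic test statistic. They interpret the factor $\sqrt2$ as the payment for adaptation.

It is not clear that this is the whole payment. The evidence against the null contained in the first observation is not counted, and the second observation is used only through a statistic of a very restricted form. For some alternative the scheme might lose much more than a constant factor. It is also conceivable that an uneven split always costs less than $\sqrt2$. We therefore ask: *by what factor must the noise level be lowered so that a test of the form "select on one part, test on the other" can do whatever an arbitrary test can do?*

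Split tests go back at least to Moran (1973) and Cox (1975). Splitting by artificial noise is now known as data fission, see Rasines and Young (2023) and Leiner et al. (2025). Such tests are easy to calibrate, since the selected statistic may be treated as fixed in advance. On the other hand they are typically inadmissible, see Fithian, Sun and Taylor (2014) and Jacobovic (2022).

The positive results known to us treat one problem at a time. Kim and Ramdas (2024) proved that split versions of certain degenerate $U$-statistics are rate-optimal, and computed their asymptotic loss relative to the unsplit statistics. Gerber, Han and Polyanskiy (2023) obtained optimal or nearly optimal rates for tests based on a trained classifier, over several classes including Sobolev ellipsoids. Lundborg et al. (2024) proved rate optimality of a split test of significance in smooth regression. Each proof analyses a particular selection rule against a particular class.

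For Gaussian white noise we prove a comparison which covers all alternatives at once and has the best possible constant. If $\alpha\le1/2$, the whole power function of any level-$\alpha$ test at noise level $\sqrt2\,\varepsilon$ is dominated by that of a split test at noise level $\varepsilon$. A linear statistic suffices at the second stage. In terms of a Gaussian sample with known covariance, this says that $n$ observations to choose a direction, followed by $n$ observations for a $z$-test in that direction, are at least as good as any test based on $n$ observations, in every dimension.

Conversely, no factor below $\sqrt2$ works for all alternatives. This holds at any prescribed error probabilities, and also when the second stage is a conditionally valid polynomial test of any fixed degree. The alternative which forces the full price is inhomogeneous: the signal is either a constant or a single narrow peak.

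Section 2 contains the definitions and the main results. The selection rule is described in Section 3, together with an explicit rule for Besov alternatives. Section 4 collects some consequences and open points. The proofs are in Section 5.

## 2. The price of splitting

### 2.1. The model

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1, \tag{2.1}$$
where $W$ is a Brownian motion, $\varepsilon>0$ is known and $f\in L_2=L_2[0,1]$. The norm and the scalar product of $L_2$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $W'$ be an independent Brownian motion and let $0<\tau<1$. The processes
$$X_1=X+\varepsilon\sqrt{\tfrac{1-\tau}{\tau}}\,W',\qquad X_2=X-\varepsilon\sqrt{\tfrac{\tau}{1-\tau}}\,W'$$
are independent. They follow (2.1) with the noise levels
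$$\sigma_1=\varepsilon/\sqrt\tau,\qquad \sigma_2=\varepsilon/\sqrt{1-\tau}.$$
The split of Lepski and Spokoiny corresponds to $\tau=1/2$.

### 2.2. The null and the alternative

The null hypothesis is $f\equiv0$. Tests may be randomized, so a test $\psi$ is a measurable function of the data with values in $[0,1]$. It has level $\alpha$ if $E_0\psi\le\alpha$.

The alternative is an arbitrary set $\mathcal A\subset L_2$. For a fixed $\alpha$, the minimax probability of error of the second kind is
$$\beta^*(\varepsilon,\mathcal A)=\inf_{\psi}\sup_{f\in\mathcal A}E_f(1-\psi),$$
where the infimum is over all level-$\alpha$ tests in (2.1).

Our main example is the Besov alternative
$$\mathcal F(\varrho)=\{f\in B^s_{p,q}(M):\ \|f\|\ge\varrho\},\qquad 1\le p\le2,\quad 1\le q\le\infty,\quad sp>1. \tag{2.2}$$
Lepski and Spokoiny (1999) showed that its minimax rate of testing is
$$\varrho_\varepsilon=\varepsilon^{4s''/(4s''+1)},\qquad s''=s-\frac1{2p}+\frac14 .$$

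### 2.3. Split tests

Let $\zeta$ be an auxiliary standard normal variable, independent of everything else. By a *polynomial of degree at most $D$* we mean an $L_2(P_0)$-limit of polynomials of degree at most $D$ in $\zeta$ and finitely many integrals $\int g\,dX_2$.

A *split test of degree $D$ and level $\alpha$* works as follows. The proportion $\tau$ is fixed in advance. Using $X_1$, and possibly an independent randomization, one selects a polynomial $Q$ of degree at most $D$ such that
$$P_0(Q>0\mid\text{the selection})\le\alpha. \tag{2.3}$$
The null is rejected if $Q>0$. Condition (2.3) expresses that $X_1$ is used for selection only. The test of Lepski and Spokoiny has this structure with $D=2$, although its level is controlled asymptotically and not through (2.3).

The simplest split tests are linear. A *selector* is a possibly randomized function $u=u(X_1)$ with values in the unit ball of $L_2$. The corresponding *split $z$-test* rejects when
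$$Z_u=\frac1{\sigma_2}\int_0^1u(t)\,dX_2(t)+\sqrt{1-\|u\|^2}\;\zeta\;>\;z_\alpha .$$
The second term vanishes if $\|u\|=1$. Given $u$, the statistic $Z_u$ is normal with mean $\langle u,f\rangle/\sigma_2$ and variance one. So the test has degree one and size exactly $\alpha$, and its power is
$$P_f(Z_u>z_\alpha)=E_f\,\Phi\big(\langle u,f\rangle/\sigma_2-z_\alpha\big). \tag{2.4}$$

We define $\beta_D(\varepsilon,\mathcal A)$ and $\beta_z(\varepsilon,\mathcal A)$ in the same way as $\beta^*(\varepsilon,\mathcal A)$, with the infimum restricted to split tests of degree $D$ and to split $z$-tests respectively. In both cases the infimum includes the choice of $\tau$.

### 2.4. The main results

We begin with the lower bound, which says that no factor below $\sqrt2$ pays for the splitting.

**Theorem 2.1.** *Let $0<\alpha<1$, $0<\beta<1-\alpha$, $D\ge1$, $\varepsilon>0$ and $0<\kappa<\sqrt2$. There is a finite set $\mathcal A\subset L_2$ such that*
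$$\beta^*(\kappa\varepsilon,\mathcal A)<\beta<\beta_D(\varepsilon,\mathcal A).$$

The upper bound is the principal result of the paper.

**Theorem 2.2.** *Let $0<\alpha\le1/2$. Let $\psi$ be any level-$\alpha$ test in the model with noise level $\sqrt2\,\varepsilon$, and let $\Pi(f)$ be its power at $f$. Then in the model with noise level $\varepsilon$ there is a split $z$-test with $\tau=1/2$ such that*
$$P_f(Z_u>z_\alpha)\ \ge\ \Pi(f)\qquad\text{for every } f\in L_2 .$$
*If $\psi$ is non-randomized, has size exactly $\alpha$ and depends on finitely many integrals $\int g_i\,dX$, then the selector can be taken non-randomized, of norm one and in the span of the $g_i$.*

A split test is a particular randomized test. Hence Theorem 2.2 gives the following chain at once.

**Corollary 2.1.** *For $0<\alpha\le1/2$, every $\varepsilon>0$, every $D\ge1$ and every $\mathcal A\subset L_2$,*
$$\beta^*(\varepsilon,\mathcal A)\le\beta_D(\varepsilon,\mathcal A)\le\beta_z(\varepsilon,\mathcal A)\le\beta^*(\sqrt2\,\varepsilon,\mathcal A).$$

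For $z$-tests the full price is also paid on the Besov alternative, when its radius is held fixed.

**Corollary 2.2.** *Let $0<\alpha\le1/2$, and fix $\varrho>0$ such that the set (2.2) is non-empty. Then*
$$\lim_{\varepsilon\to0}\varepsilon^2\ln\beta^*(\varepsilon,\mathcal F(\varrho))=-\frac{\varrho^2}2,\qquad \lim_{\varepsilon\to0}\varepsilon^2\ln\beta_z(\varepsilon,\mathcal F(\varrho))=-\frac{\varrho^2}4 .$$

*Remark 2.1.* For a prescribed $\tau$, both theorems hold with $\sqrt2$ replaced by $\min(\tau,1-\tau)^{-1/2}$. The proof of Theorem 2.1 is the same. For Theorem 2.2, put $\sigma=\max(\sigma_1,\sigma_2)$, add noise to $X_1$ to reach the level $\sigma$, and multiply the selector by $\sigma_2/\sigma$. Thus the even split is the unique best one in the worst case.

## 3. A test procedure

### 3.1. Preliminaries

We first explain the idea behind Theorem 2.2. After rescaling and passing to finitely many coordinates, we have two independent vectors $Y,Y'$ with law $\mathcal N(f,\mathrm{Id}_n)$. We are given a rejection region $R\subset\mathbb R^n$ with $\gamma(R)=\alpha$, where $\gamma$ is the standard Gaussian measure. We seek a unit vector $u(Y)$ such that
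$$P_f\big(\langle u(Y),Y'\rangle>z_\alpha\big)\ge P_f(Y\in R)\qquad\text{for all } f\in\mathbb R^n. \tag{3.1}$$

Suppose that $\mathbb R^n$ is cut into line segments, called needles, in such a way that $R$ has conditional null probability $\alpha$ on each of them. Then the given test amounts to a two-stage procedure. One first learns which needle contains $Y$, and then performs a level-$\alpha$ test along it.

If the needle has direction $e$, the conditional law of $Y$ depends on $f$ only through $\langle e,f\rangle$. If the needles are limits of convex cells, the conditional null law is at least as concentrated as the standard normal law. A fresh observation $\langle e,Y'\rangle$ should then be at least as useful as the position of $Y$ on its needle.

There remains the sign of $\langle e,f\rangle$, which a one-sided test has to guess. We guess it from the position of $Y$ on the needle, which has not yet been used. The delicate point is that a suitable guess loses no power at any $f$. This is the content of Lemma 5.4.

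Needle decompositions are a classical tool of convex geometry, due to Payne and Weinberger (1960), Gromov and Milman (1987) and Lovász and Simonovits (1993). See also Bobkov (2003) for their use in Gaussian isoperimetry, and Klartag (2017). The cutting rule below follows Lovász and Simonovits.

### 3.2. A data-driven direction selector

Call an open convex polyhedron $C$ *balanced* if $\gamma(R\cap C)=\alpha\gamma(C)$. Enumerate all pairs $(\ell_k,\ell_k')$, $k\ge1$, of affine functions on $\mathbb R^n$ with rational coefficients and linearly independent linear parts.

Start from the single cell $\mathbb R^n$. At step $k$, cut every current cell $C$ by a hyperplane
$$\ell_k\cos\omega+\ell_k'\sin\omega=0,$$
with $\omega=\omega(C)$ chosen so that both pieces are balanced. Such an $\omega$ exists. Indeed, the integral of $\mathbf 1_R-\alpha$ with respect to $\gamma$ over $C\cap\{\ell_k\cos\omega+\ell'_k\sin\omega>0\}$ is continuous in $\omega$ and takes opposite values at $0$ and $\pi$. Empty pieces are dropped. For $n=1$ no cuts are made.

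Let $\mathcal G$ be the $\sigma$-algebra generated by all the cells. By Lemma 5.1 below, the conditional law of $Y$ given $\mathcal G$ is carried by a line and has a density on it. Let $e$ be the unit vector along this line whose first non-zero coordinate is positive, and put $T=\langle e,Y\rangle$. Define $c$ by
$$\varphi(z_\alpha)\,\big[1-2P_0(T\le c\mid\mathcal G)\big]=\operatorname{Cov}_0\big(T,\mathbf 1_R(Y)\mid\mathcal G\big). \tag{3.2}$$
Lemma 5.2 shows that this equation is solvable. We take $c=-\infty$ or $c=+\infty$ when the required probability is $0$ or $1$. The selector is
$$u(Y)=\begin{cases}\ \ e,& T>c,\\ -e,& T\le c.\end{cases} \tag{3.3}$$
The vector $e$ is a measurable function of the conditional covariance matrix, and $c$ is a conditional quantile. So both are $\mathcal G$-measurable.

### 3.3. A test for Besov alternatives

Rule (3.3) is not meant for computation. If only the rate matters, a familiar estimator can serve as the selector for the alternative (2.2).

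Let $\{e_{jk}\}$, $j\ge0$, be a sufficiently regular orthonormal wavelet basis of $L_2$, with $O(2^j)$ functions at level $j$, see Cohen, Daubechies and Vial (1993). For $f\in B^s_{p,q}(M)$,
$$\sum_k|\langle f,e_{jk}\rangle|^p\le C\,2^{-js'p},\qquad s'=s-\frac1p+\frac12 . \tag{3.4}$$
Take $\tau=1/2$, and let $J$ be the smallest integer with $2^J\ge\varepsilon^{-2/(2s+1-1/p)}$. Put $\lambda_j=2\sqrt{(j-J)_+}$ and $\eta_j(y)=\operatorname{sign}(y)(|y|-\lambda_j)_+$. Define
$$\widehat g=\sum_{j,k}\eta_j\Big(\frac1{\sigma_1}\int e_{jk}\,dX_1\Big)e_{jk},\qquad u=\widehat g/\|\widehat g\| . \tag{3.5}$$
Thresholds of this form were used for testing by Spokoiny (1996).

**Proposition 3.1.** *Let $\alpha,\beta\in(0,1)$, and let $s,p,q,M$ be as in (2.2). There is a constant $A$ such that, for all $\varepsilon\le1$, the split $z$-test with selector (3.5) has size exactly $\alpha$ and power at least $1-\beta$ on $\mathcal F(A\varrho_\varepsilon)$.*

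## 4. Some further developments

### 4.1. Other models and linear null hypotheses

The proof of Theorem 2.2 works in any separable Hilbert space. By sufficiency it therefore covers Gaussian samples with known covariance.

It also covers a null hypothesis $f\in V$, where $V$ is a closed linear subspace, provided that the given test depends only on the projection of the data onto $V^\perp$. The selector then takes values in $V^\perp$, and the $z$-test is exact for every $f\in V$.

We do not know whether there is an exact analogue for the density model.

### 4.2. Adaptive testing

The selector in Theorem 2.2 depends on the test $\psi$ but not on an alternative. Hence all the guarantees on the power of $\psi$ are inherited simultaneously. This applies to the adaptive test of Spokoiny (1996), and to the tests for other norms and classes in Ingster and Suslina (2003). For $\alpha\le1/2$, each of their rates is attained by a single $z$-test, with no correction for multiplicity at the second stage.

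### 4.3. Detection yields a direction

Theorem 2.2 also has a consequence which involves no splitting. Let a test of level $\alpha\le1/2$ at noise level $\sigma$ have power at least $1-\beta$ on $\mathcal A$. By (2.4), there is a selector based on the same data with
$$E_f\,\Phi(z_\alpha-\langle u,f\rangle/\sigma)\le\beta,\qquad f\in\mathcal A.$$
Markov's inequality gives
$$P_f\big(\langle u,f\rangle>\sigma z_\alpha\big)\ge1-2\beta,\qquad f\in\mathcal A .$$
So whenever a signal can be detected, one can also exhibit a direction in which it is significantly positive.

### 4.4. The price for a given class

The factor $\sqrt2$ is a worst case, and a particular problem may cost less. Consider signals in a known subspace of dimension $N\to\infty$, with $\|f\|^2\asymp\varepsilon^2\sqrt N$. The chi-square statistic has the asymptotic shift $\|f\|^2/(\varepsilon^2\sqrt{2N})$. The split statistic of Kim and Ramdas (2024) has the shift $\|f\|^2/(2\varepsilon^2\sqrt N)$. This corresponds to a factor $2^{1/4}$ in the noise level.

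For the alternative (2.2) with $\varrho\asymp\varrho_\varepsilon$, Corollary 2.1 bounds the price by $\sqrt2$. We have not determined its exact value in that regime.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

By scaling we may assume that $\kappa\varepsilon=1$. Put $t_j=\sigma_j^{-2}$. Since $t_1+t_2=\kappa^2$, every split satisfies
$$\min(t_1,t_2)\le t:=\kappa^2/2<1 .$$
Fix $r>1$ with $r^2t<1$, and put $\Lambda=z_\alpha+z_\beta>0$. Let $e_0,\dots,e_N$ be orthonormal, for instance the constant function and $N$ Haar functions of one level. Take
$$\mathcal A=\{r\Lambda e_0,\ ae_1,\dots,ae_N\},\qquad a=r\sqrt{2\ln N}.$$
We show that this set works for all large $N$.

*An unrestricted test at noise level one.* Let $Y_i=\int e_i\,dX$ and $\delta_N=N\Phi(-\sqrt{2\ln N})$, so that $\delta_N\to0$. Reject if $Y_0>z_{\alpha-\delta_N}$ or $\max_{i\ge1}Y_i>\sqrt{2\ln N}$. This test has level $\alpha$. Its error at $r\Lambda e_0$ is at most $\Phi(z_\alpha-r\Lambda)+o(1)$, and $\Phi(z_\alpha-r\Lambda)<\beta$. Its error at $ae_i$ is at most $\Phi(-(r-1)\sqrt{2\ln N})$, which tends to zero. This proves the first inequality.

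*Split tests with $t_2\le t$.* Apply the Neyman–Pearson lemma conditionally on the selection. By (2.3), the error at $r\Lambda e_0$ is at least $\Phi(z_\alpha-r\sqrt t\,\Lambda)$. This exceeds $\beta$.

*Split tests with $t_1\le t$.* Put $\eta=(1-\alpha-\beta)/3$. We first show that a fixed polynomial is sensitive to few of the peaks.

Let $Q$ satisfy (2.3). We may assume $E_0Q^2=1$, since $Q=0$ never rejects. Regard $Q$ as a function of the standardized coordinates $\xi$ of $(X_2,\zeta)$ in a basis containing the $e_i$. The signal $ae_i$ shifts the $i$-th coordinate by $h=a\sqrt{t_2}\le\kappa a$. The shifted polynomial $Q_i$ satisfies
$$Q_i-Q=\sum_{k=1}^D\frac{h^k}{k!}\,\partial_i^kQ .$$
The Hermite expansion of $Q$ gives $\sum_iE_0(\partial_i^kQ)^2\le D^k$. Therefore
$$\sum_{i=1}^NE_0(Q_i-Q)^2\le C(\ln N)^D, \tag{5.1}$$
where $C$, here and below, does not depend on $N$, $Q$ or $\tau$.

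The inequality of Carbery and Wright (2001, Theorem 8) states that a polynomial of degree at most $D$ in independent standard normal variables with $EQ^2=1$ satisfies $P(|Q|\le\delta)\le C_0D\delta^{1/D}$, with an absolute constant $C_0$. It extends to $L_2$-limits. Fix $\delta$ so that this bound is at most $\eta/2$. Then
$$P_0(Q_i>0)\le\alpha+\eta/2+\delta^{-2}E_0(Q_i-Q)^2 .$$
By (5.1), the set
$$\mathcal J(Q)=\{1\le i\le N:\ P_0(Q_i>0)>\alpha+\eta\}$$
has at most $C(\ln N)^D$ elements.

Next we show that the selection rarely places the true peak in $\mathcal J=\mathcal J(Q)$. Let $P_i$ correspond to the signal $ae_i$, and let $L_i$ be the likelihood ratio of $X_1$ under $P_i$ with respect to $P_0$. Under $P_i$ the variable $\ln L_i$ has law $\mathcal N(v/2,v)$, where $v=a^2t_1\le2r^2t\ln N$. Fix $b\in(r^2t,1)$. Then
$$P_i(i\in\mathcal J)\le P_i(L_i>N^b)+N^bP_0(i\in\mathcal J).$$
Averaging over $i$ gives
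$$\frac1N\sum_{i=1}^NP_i(i\in\mathcal J)\le\Phi\Big(-(b-r^2t)\sqrt{\tfrac12\ln N}\Big)+CN^{b-1}(\ln N)^D .$$
For large $N$ the right side is below $\eta$. Since $X_2$ is independent of the selection, the average power over the $N$ peaks is then at most $\alpha+2\eta$. So the error at some peak is at least $\beta+\eta$.

Both lower bounds are uniform over the split tests concerned. The second inequality follows. $\square$

### 5.2. Proof of Theorem 2.2

We rescale so that $\sqrt2\,\varepsilon=1$, and write $z=z_\alpha$. Note that $z\ge0$.

For $k>0$, let $\mathcal L_k$ be the class of probability measures on $\mathbb R$ having a density $m$ such that $m(t)e^{kt^2/2}$ is log-concave. Such a density is positive and continuous in the interior of its support. The measure has all exponential moments.

**Lemma 5.1.** *In the setting of Section 3.2, the conditional law of $Y$ given $\mathcal G$ under $P_0$ has the following properties almost surely. It gives mass $\alpha$ to $R$, it is carried by a line, and the law of the coordinate $T$ along this line belongs to $\mathcal L_1$.*

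*Proof.* The case $n=1$ is trivial. Let $n\ge2$. Almost every $y$ lies in a cell $C_k(y)$ at each step $k$. Let $\gamma^y$ be a regular conditional distribution of $\gamma$ given $\mathcal G$. For every $\gamma$-integrable $g$, the martingale convergence theorem gives
$$\frac1{\gamma(C_k(y))}\int_{C_k(y)}g\,d\gamma\ \longrightarrow\ \int g\,d\gamma^y\qquad\text{for almost all } y. \tag{5.2}$$
Taking $g=\mathbf 1_R$ we get $\gamma^y(R)=\alpha$. In particular, $\gamma^y$ is not a point mass.

The measure $\gamma^y$ is carried by the convex set $\bigcap_kC_k(y)$. Suppose that this set contains a non-degenerate triangle. By density of the rationals, some pair $(\ell_k,\ell_k')$ maps the plane of the triangle bijectively onto $\mathbb R^2$ and vanishes at a relatively interior point of the triangle. Then every combination $\ell_k\cos\omega+\ell'_k\sin\omega$ takes both signs on the triangle. This is impossible, because $C_k(y)$ lies on one side of the $k$-th cut. Hence $\gamma^y$ is carried by a line.

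Now apply (5.2) to $g(x)=h(x)e^{\delta|x|^2/2}$. Here $\delta\in[0,1)$ is rational, and $h$ runs over a countable convergence-determining family of bounded continuous functions containing the constant $1$. We find that the probability measure proportional to $e^{\delta|x|^2/2}\gamma^y(dx)$ is a weak limit of log-concave probability measures.

Such a limit is log-concave, and a log-concave measure on a line is either a point mass or has a log-concave density, see Borell (1974). Thus $T$ has a density $m$ such that $m(t)e^{\delta t^2/2}$ is log-concave. Let $\delta\to1$. $\square$

Put $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$. In particular, $I(v)/v$ is non-increasing.

The first assertion of the next lemma is the one-dimensional case of the isoperimetric inequality of Bakry and Ledoux (1996). We include its short proof.

**Lemma 5.2.** *Let $T$ have law $\mu\in\mathcal L_k$, with density $m$ and distribution function $F$. Then*

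(i) *$m(t)\ge\sqrt k\,I(F(t))$ whenever $0<F(t)<1$;*

(ii) *$|\operatorname{Cov}(T,\mathbf 1_B(T))|\le I(\mu(B))/\sqrt k$ for every Borel set $B$.*

*Proof.* By scaling assume $k=1$.

(i) Let $g$ be the normal density with variance one which gives mass $F(t)$ to $(-\infty,t)$. Then $g(t)=I(F(t))$. The ratio $m/g$ is log-concave, so $\{m\ge g\}$ is an interval. If this interval did not contain $t$, we would have $m<g$ on the whole of one side of $t$. But $m$ and $g$ have equal integrals over each side.

(ii) Write $T=\Psi(\xi)$, where $\xi$ is standard normal and $\Psi=F^{-1}\circ\Phi$. By (i), $\Psi'\le1$. Among sets of a given measure, the covariance is largest for a right half-line, that is, for an event $\{\xi>x\}$. The functions $\xi-\Psi(\xi)$ and $\mathbf 1(\xi>x)$ are both non-decreasing, so their covariance is non-negative. Therefore
$$\operatorname{Cov}(T,\mathbf 1_B(T))\le\operatorname{Cov}(\xi,\mathbf 1(\xi>x))=\varphi(x)=I(\mu(B)).$$
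The lower bound follows by passing to the complement of $B$. $\square$

We also use a standard sign-change principle, compare Karlin and Novikoff (1963).

**Lemma 5.3.** *Let $\lambda$ be an atomless probability measure on $\mathbb R$ with all exponential moments. Let $\Delta$ be a bounded measurable function which is non-positive on some interval and non-negative off it. If $\int\Delta\,d\lambda=\int x\Delta\,d\lambda=0$, then $\int e^{\theta x}\Delta\,d\lambda\ge0$ for all $\theta\in\mathbb R$.*

*Proof.* Suppose that the interval has finite endpoints $x_1<x_2$. Let $l$ be the affine function equal to $e^{\theta x}$ at these points. By convexity $(e^{\theta x}-l(x))\Delta(x)\ge0$, and $\int l\Delta\,d\lambda=0$.

If the interval is a half-line with endpoint $x_1$, then $(x-x_1)\Delta(x)$ has constant sign and zero integral. In the remaining cases the same is true of $\Delta$ itself, up to a null set. In either situation $\Delta=0$ almost everywhere. $\square$

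We now come to the one-dimensional comparison. For $\mu\in\mathcal L_1$, let $\mu_\theta$ be the probability measure proportional to $e^{\theta t}\mu(dt)$.

**Lemma 5.4.** *Let $\mu\in\mathcal L_1$ have distribution function $F$, and let $\mu(B)=\alpha\le1/2$. Let $c\in[-\infty,\infty]$ satisfy*
$$\varphi(z)\,(1-2F(c))=\operatorname{Cov}_\mu(T,\mathbf 1_B(T)). \tag{5.3}$$
*Then, for all $\theta\in\mathbb R$,*
$$\mu_\theta(T>c)\,\Phi(\theta-z)+\mu_\theta(T\le c)\,\Phi(-\theta-z)\ \ge\ \mu_\theta(B). \tag{5.4}$$

Equation (5.3) is solvable by Lemma 5.2(ii), since $I(\alpha)=\varphi(z)$.

*Proof.* **Step 1: reduction to the complement of an interval.** For $0\le v\le\alpha$, the set
$$B_v=\{F<v\}\cup\{F>1-\alpha+v\}$$
has measure $\alpha$. Its covariance with $T$ is continuous in $v$. At $v=0$ and $v=\alpha$ it takes the largest and the smallest values possible for a set of measure $\alpha$. So some $B_v$ has the same covariance with $T$ as $B$.

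Lemma 5.3, applied to $\mathbf 1_{B_v}-\mathbf 1_B$, gives $\mu_\theta(B_v)\ge\mu_\theta(B)$ for all $\theta$. We may therefore assume that $B$ is the complement of $[a,b]$, where $-\infty\le a<b\le\infty$.

**Step 2: conditioning on the sufficient statistic.** Let $T\sim\mu_\theta$ and $T'\sim\mathcal N(\theta,1)$ be independent. The left side of (5.4) is the probability of the event
$$\mathcal E=\{T>c,\ T'>z\}\cup\{T\le c,\ T'<-z\}.$$
The law of $S=T+T'$ is proportional to $e^{\theta x}\lambda(dx)$, where $\lambda$ is its law at $\theta=0$. Given $S=x$, the law of $T$ is
$$\nu_x(dt)\ \propto\ e^{xt-t^2/2}\mu(dt).$$
It does not depend on $\theta$, and it belongs to $\mathcal L_2$. Put
$$\Delta(x)=P(\mathcal E\mid S=x)-\nu_x(B)=\nu_x(c<T<x-z)+\nu_x(x+z<T\le c)-\nu_x(B).$$
The difference of the two sides of (5.4) equals
$$\int e^{\theta x}\Delta\,d\lambda\Big/\int e^{\theta x}\,d\lambda .$$
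At $\theta=0$ both sides of (5.4) equal $\alpha$. Their derivatives at $\theta=0$ are the two sides of (5.3). Hence $\int\Delta\,d\lambda=\int x\Delta\,d\lambda=0$. By Lemma 5.3, it remains to prove that $\{\Delta\le0\}$ is an interval.

**Step 3: the sign of $\Delta$.** For $c-z\le x\le c+z$ the first two terms of $\Delta(x)$ vanish, so $\Delta(x)\le0$. We claim that
$$x_0>c+z,\quad\Delta(x_0)>0\qquad\Longrightarrow\qquad\Delta(x)>0\ \text{ for all } x\ge x_0. \tag{5.5}$$

Write $G_d(x)=\nu_x(T\le d)$ and $H(x)=\nu_x(T>x-z)$. These functions are continuous, and $G_b>0$. For $x>c+z$ the second term of $\Delta$ vanishes, because $z\ge0$. Thus
$$\frac{\Delta}{G_b}=1-\frac{G_a}{G_b}-\frac{G_c}{G_b}-\frac{H}{G_b}\qquad\text{on }(c+z,\infty). \tag{5.6}$$
The assumption $\Delta(x_0)>0$ forces $c<b$.

For $d<b$, the ratio $G_d/G_b=\nu_x(T\le d\mid T\le b)$ is non-increasing in $x$. Indeed, its derivative is the conditional covariance of $T$ with a non-increasing function of $T$. This applies to $d=a$ and to $d=c$.

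Now consider $H/G_b$ on a subinterval of $(c+z,\infty)$ where $\Delta>0$. There $H<G_b\le1$. If $H(x)=0$, then $H$ vanishes at all larger arguments. If $0<H(x)<1$, then $x-z$ is interior to the support of $\mu$. Let $m_x$ be the density of $\nu_x$. Lemma 5.2 with $k=2$ gives
$$H'(x)=-m_x(x-z)+\operatorname{Cov}_{\nu_x}\big(T,\mathbf 1(T>x-z)\big)\le-\sqrt2\,I(H)+\frac{I(H)}{\sqrt2}=-\frac{I(H)}{\sqrt2}$$
and
$$G_b'(x)=\operatorname{Cov}_{\nu_x}\big(T,\mathbf 1(T\le b)\big)\ge-\frac{I(G_b)}{\sqrt2}.$$
Since $H<G_b$ and $I(v)/v$ is non-increasing,
$$\Big(\ln\frac H{G_b}\Big)'\le-\frac1{\sqrt2}\Big(\frac{I(H)}H-\frac{I(G_b)}{G_b}\Big)\le0 .$$

So the continuous function (5.6) is non-decreasing on every interval on which it is positive. Once positive, it cannot return to zero. This proves (5.5).

The reflection $T\mapsto-T$, $T'\mapsto-T'$ gives the symmetric statement for $x_0<c-z$. Hence $\{\Delta\le0\}$ is an interval. $\square$

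*The finite-dimensional case.* Let $u$ be the selector (3.3). Condition on $\mathcal G$. Let $\mu$ be the conditional null law of $T$, and let $B$ be the set of values of $T$ at the points of $R$ on the line. By Lemma 5.1, $\mu\in\mathcal L_1$ and $\mu(B)=\alpha$. Equation (3.2) is (5.3).

The likelihood ratio $dP_f/dP_0$ is proportional to $e^{\langle f,Y\rangle}$. By Bayes' formula, the conditional law of $T$ under $P_f$ is $\mu_\theta$ with $\theta=\langle e,f\rangle$. So (5.4) reads
$$E_f\big[\Phi(\langle u,f\rangle-z)\mid\mathcal G\big]\ge P_f(Y\in R\mid\mathcal G).$$
Taking expectations gives (3.1). Choosing an orthonormal basis in the span of the $g_i$, we obtain the last assertion of the theorem.

*The general case.* Increasing $\psi$ if necessary, assume $E_0\psi=\alpha$. Fix an orthonormal basis $(e_i)$ of $L_2$, and identify $X_1$ with the sequence $Y$ of its coordinates $Y_i=\int e_i\,dX_1$. Put $\psi_n=E_0(\psi\mid Y_1,\dots,Y_n)$. Then $\psi_n\to\psi$ almost surely under $P_0$, and hence under every $P_f$. So $E_f\psi_n\to\Pi(f)$.

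Let $\xi$ be an independent standard normal variable. Apply the finite-dimensional case in $\mathbb R^{n+1}$ to the region $\{\Phi(\xi)<\psi_n(Y_1,\dots,Y_n)\}$, which has size $\alpha$. Drop the last coordinate of the resulting unit vector. This gives a randomized selector $u_n$ with values in the unit ball $U$ of $L_2$, and
$$E_0\big[L_f(Y)\,\Phi(\langle u_n,f\rangle-z)\big]\ge E_f\psi_n\qquad\text{for all } f\in L_2, \tag{5.7}$$
where $L_f$ is the likelihood ratio of $Y$.

In the weak topology, $U$ is compact and metrizable, and it has the same Borel sets as in the norm topology. The null laws of $(Y,u_n)$ on $\mathbb R^{\mathbb N}\times U$ have a common first marginal, so they are tight. Let a subsequence converge to the law of a pair $(Y,u)$.

For each $f$, the function $\Phi(\langle\cdot,f\rangle-z)$ is bounded and continuous on $U$. The function $L_f$ can be approximated in $L_1(P_0)$ by bounded continuous functions. Since the first marginal is fixed, we may pass to the limit in (5.7):
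$$E_0\big[L_f(Y)\,\Phi(\langle u,f\rangle-z)\big]\ge\Pi(f)\qquad\text{for all } f\in L_2 .$$
The conditional law of $u$ given $Y$ defines a randomized selector. By (2.4), the left side is the power of the corresponding split $z$-test. $\square$

### 5.3. Proof of Corollary 2.2

The Besov ball is convex, symmetric and totally bounded in $L_2$. So $\mathcal F(\varrho)$ contains a pair $\pm f$ with $\|f\|=\varrho$. By the Neyman–Pearson lemma, $\beta^*\ge\Phi(z_\alpha-\varrho/\varepsilon)$.

For any $\delta\in(0,\varrho)$ there is a finite-dimensional subspace on which every element of $\mathcal F(\varrho)$ has a projection of norm at least $\varrho-\delta$. The chi-square test on this subspace has error at most $\Phi(C_\delta-(\varrho-\delta)/\varepsilon)$, with $C_\delta$ independent of $\varepsilon$. This proves the first limit. Corollary 2.1 then gives the upper bound in the second.

For the lower bound, note that $\max(\sigma_1,\sigma_2)\ge\sqrt2\,\varepsilon$. By (2.4), the error at $f$ is at least $\Phi(z_\alpha-\varrho/\sigma_2)$. The sign of $\langle u,f\rangle$ is a test between $f$ and $-f$ based on $X_1$. Hence $P_g(\langle u,g\rangle\le0)\ge\Phi(-\varrho/\sigma_1)$ for $g=f$ or for $g=-f$, and the error at this $g$ is at least $(1-\alpha)\Phi(-\varrho/\sigma_1)$. Together these bounds give
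$$\beta_z(\varepsilon,\mathcal F(\varrho))\ge\tfrac12\,\Phi\big(-\varrho/(\sqrt2\,\varepsilon)\big).\qquad\square$$

### 5.4. Proof of Proposition 3.1

Put $\sigma=\sqrt2\,\varepsilon$, $N=2^J$, $g=f/\sigma$ and $g_{jk}=\langle g,e_{jk}\rangle$. The coefficients of $\widehat g$ are $\eta_j(g_{jk}+\xi_{jk})$, with independent standard normal $\xi_{jk}$. By the choice of $J$,
$$\varepsilon^{-p}N^{-s'p}\le\sqrt N,\qquad \varepsilon^2\sqrt N\le\sqrt2\,\varrho_\varepsilon^2 .$$

Each $\eta_j$ is 1-Lipschitz, and $E\eta_j^2(\xi_{jk})\le e^{-\lambda_j^2/2}$. Hence $\|\widehat g\|\le\|g\|+V$, where $V^2=\sum_{j,k}\eta_j^2(\xi_{jk})$ and $EV^2\le CN$. In particular $\widehat g\in L_2$. Since $\lambda_0=0$, also $\widehat g\ne0$ almost surely. So $u$ is well defined, and the size of the test is exactly $\alpha$.

The function $y\mapsto y-E\eta_j(y+\xi_{jk})$ is odd, 1-Lipschitz and bounded in absolute value by $\lambda_j$. Using $|y|\min(|y|,\lambda)\le|y|^p\lambda^{2-p}$ and (3.4), we get
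$$E\langle\widehat g,g\rangle\ge\|g\|^2-\sum_{j>J}\lambda_j^{2-p}\sum_k|g_{jk}|^p\ge\|g\|^2-C\sqrt N .$$
The Lipschitz property also gives $\operatorname{Var}\langle\widehat g,g\rangle\le\|g\|^2$.

Let $f\in\mathcal F(A\varrho_\varepsilon)$. Then $\|g\|^2\ge A_1\sqrt N$ with $A_1=A^2/3$. By Chebyshev's inequality, for large $A$ the bounds
$$\langle\widehat g,g\rangle\ge\|g\|^2/2,\qquad\|\widehat g\|\le\|g\|+C_\beta\sqrt N$$
hold together with probability at least $1-\beta/2$. On this event,
$$\frac{\langle u,f\rangle}{\sigma}\ge\frac1{2(A_1^{-1/2}+C_\beta/A_1)} .$$
For large $A$ the right side exceeds $z_\alpha+z_{\beta/2}$. By (2.4), the power is then at least $1-\beta$. $\square$
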